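# Optimal Participation Contracts for Unbiased Federated Learning: A Direct Proof for Finite Types and Linear Costs

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Lu et al. derived a menu of contracts for buying random client participation in federated learning under a budget, with finitely many private types and positive linear costs. We prove their contract theorem by one weighted sum of constraints, the Cauchy–Schwarz inequality, and a sign check. No structural lemma or optimality condition is needed. With one exponent corrected, their formula always solves their reduced problem. It solves the full design problem exactly when the virtual costs are nondecreasing and the budget is at most an explicit threshold. The same sum, together with a convex hull, settles the remaining cases. We also shorten the proof of their non-convex convergence bound, which assumes smooth losses, bounded noise and heterogeneity, and a small learning rate. Its noise term must be linear in the learning rate: the printed quadratic version is false.

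**KEYWORDS:** Federated learning; random client participation; contract; virtual cost; Cauchy–Schwarz inequality; non-convex optimization

## 1 Introduction

In federated learning (FL), a server can keep its updates unbiased by dividing each received gradient by the sender's participation probability. Small probabilities make the updates noisy, while large ones must be paid for. The ENTIRE mechanism of Lu et al. [1] resolves this trade-off with a menu of participation contracts. Its central result, Theorem 2 of [1], gives the optimal menu in closed form.

The original derivation has three stages. *First, the constraints are reduced*, using monotonicity, two local-to-global arguments, and three perturbation arguments. *Second, the rewards are eliminated* by a backward recursion and an expansion of the total payment. *Third, the remaining program is solved* through the Karush–Kuhn–Tucker (KKT) conditions.

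We instead prove one lower bound that every feasible menu obeys and read the contracts off its equality case. Our theorems are numbered as in [1]. The contributions are the following.

(1) Methodologically, we prove the contract theorem from the definitions in three displayed formulas (Theorem 2). They give existence, optimality and uniqueness for the reduced problem of [1]. They give the same for the full problem when the virtual costs are nondecreasing and the budget is at most a threshold. Both conditions are necessary, so the proof covers every case in which the formula is right.

(2) Theoretically, we treat the other two theorems of [1]. Under the smoothness, noise, heterogeneity and learning-rate assumptions used there, one convexity inequality replaces the four estimates in the convergence proof and yields the corrected bound (Theorem 1). A short extension of the contract argument covers all budgets and all finite type distributions (Theorem 3).

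(3) Numerically, three exact examples show that our changes to the printed statements are forced. The convergence bound needs $\eta$ in place of $\eta^2$, the contract formula can violate incentive compatibility, and the menu proposed for intermediate budgets is not optimal.

Section 2 compares earlier proofs. Section 3 sets up the model and proves the convergence bound. Section 4, which needs only Section 3.3, contains the contract proofs. Sections 5 and 6 give the examples and the conclusion.

## 2 Related Work

Contract designs for FL commonly characterize the feasible menus, then find the cheapest rewards for a given allocation, and then optimize the allocation [1,2]. Our proof of Theorem 2 does not pass through these intermediate results.

The closest work outside [1] concerns paying for survey data. Roth and Schoenebeck [3] minimize the same inverse-probability objective for smooth cost distributions, by a reduction to random posted prices and the calculus of variations. Chen et al. [4] minimize the exact worst-case variance for regular distributions. Chen and Zheng [5, Theorem 3.1] obtain the allocation of our Theorem 3 for the uniform distribution on a finite list of costs, so we do not claim that formula as new. Their route uses a characterization of truthful allocations, a minimal-payment lemma, a virtual-cost lemma, and a KKT verification. In our proof, one chain of inequalities and a sign check replace the three lemmas, and an elementary inequality replaces the verification.

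The individual ideas are classical. Virtual costs and their ironing by a convex hull come from Myerson [6]. Solving a relaxed problem and checking the omitted constraints is standard in contract theory [7]. Weighting adjacent incentive constraints by cumulative probabilities is the one-dimensional case of the network and duality approaches in [8,9]. Deriving a square-root allocation from Cauchy–Schwarz goes back at least to Stuart [10], and Mohri et al. [11] use it for learning with publicly known costs. Our sign check is the discrete form of the posted-price argument in [3]. What we add is their combination into a complete proof, shorter than any we know for this theorem.

For convergence, we use the usual descent-and-telescoping scheme [12,13] and shorten only the estimates inside it. The closest statement is that of Wang et al. [14, Theorem 1], which has the same learning-rate condition as [1] and a noise term linear in $\eta$.

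## 3 System Model and Problem Formulation

This section describes the training rule, bounds its error, and states the resulting design problem.

### 3.1 System Model

A server and $N$ clients minimize $L=\frac1N\sum_{i=1}^N L_i$, where $L^*=\inf L>-\infty$. The initial model satisfies $\mathbb E L(w_0)<\infty$. With learning rate $\eta>0$, round $t$ performs

$$
w_{t+1}=w_t-\eta G_t,\qquad G_t=\frac1N\sum_{i=1}^N\frac{I_i^t}{q_i}\,g_i(w_t). \tag{1}
$$

Here $g_i$ is a stochastic gradient and $I_i^t\in\{0,1\}$ records whether client $i$ takes part. Given the past, $I_i^t$ has mean $q_i\in(0,1]$ and is independent of $g_i(w_t)$. Independence between clients is not needed. We write $\mathbb E_t$ for expectation given the past.

### 3.2 Convergence Analysis

The following assumptions hold for every client.

**Assumption 1 (Smoothness).** $\nabla L_i$ is $\beta$-Lipschitz, with $\beta>0$.

**Assumption 2 (Gradient Noise).** $\mathbb E_t\, g_i(w_t)=\nabla L_i(w_t)$ and $\mathbb E_t\|g_i(w_t)-\nabla L_i(w_t)\|^2\le\sigma^2$.

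**Assumption 3 (Heterogeneity).** $\|\nabla L_i(w)-\nabla L(w)\|^2\le\varepsilon^2$ for all $w$.

In [1], Assumption 3 is printed without the square on the norm but is used with it. For the unsquared reading, replace $\varepsilon$ by $\varepsilon^2$ below.

**Theorem 1.** *Suppose Assumptions 1–3 hold, $D:=\frac1N\sum_i 1/q_i\le\delta$, and $\eta\le 1/(4\beta\delta)$. Then, for every $T\ge1$,*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla L(w_t)\|^2\le\frac{2\,(\mathbb E L(w_0)-L^*)}{\eta T}+\frac{2\eta\beta(2\varepsilon^2+\sigma^2)}{N}\sum_{i=1}^N\frac1{q_i}. \tag{2}
$$

**Proof.** Put $a=\nabla L(w_t)$, $b_i=\nabla L_i(w_t)-a$ and $\xi_i=g_i(w_t)-\nabla L_i(w_t)$. Since $g_i(w_t)=\frac14(4a)+\frac14(4b_i)+\frac12(2\xi_i)$, convexity of the squared norm gives

$$
\|G_t\|^2\le\frac1N\sum_{i=1}^N\frac{I_i^t}{q_i^2}\left(4\|a\|^2+4\|b_i\|^2+2\|\xi_i\|^2\right). \tag{3}
$$

Smoothness gives $L(w_{t+1})\le L(w_t)-\eta\langle a,G_t\rangle+\frac{\beta\eta^2}{2}\|G_t\|^2$. Insert (3) and use $\mathbb E_tG_t=a$ to get

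$$
\mathbb E_tL(w_{t+1})\le L(w_t)-\eta(1-2\beta\eta D)\|a\|^2+\beta\eta^2D(2\varepsilon^2+\sigma^2). \tag{4}
$$

Here $1-2\beta\eta D\ge\frac12$. Take expectations, which are finite by induction from (4). Sum over $t<T$, use $L(w_T)\ge L^*$, and divide by $\eta T/2$. □

The first term of (2) is half of that in [1]. The second is printed there with $\eta^2$, because a factor of $\eta$ is not cancelled between Eqs. (7) and (8) of that paper. Example 1 refutes the printed version.

### 3.3 Problem Formulation

There are $M\ge2$ types, with costs $0<e_1<\dots<e_M$ and probabilities $p_m>0$ summing to one. A menu consists of contracts $(q_m,R_m)$, each a participation level and a reward. Type $m$ obtains utility $\alpha R_j-e_mq_j$ from contract $j$, where $\alpha>0$. The budget is $B>0$. We write

$$
c_m=e_m/\alpha,\qquad n_m=Np_m,
$$

and in every menu we represent refusal by the extra contract $(q_{M+1},R_{M+1})=(0,0)$. Sums without limits run from $1$ to $M$.

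**Definition 1 (BF).** A menu is budget feasible if

$$
\sum_m n_mR_m\le B. \tag{5}
$$

**Definition 2 (IR and IC).** A menu is individually rational and incentive compatible if

$$
R_m-c_mq_m\ge R_j-c_mq_j\qquad(1\le m\le M,\ \ 1\le j\le M+1). \tag{6}
$$

Motivated by the last term of (2), the server solves

$$
\mathbb P_1:\quad \min\ J(q)=\sum_m\frac{n_m}{q_m}\quad\text{subject to (5), (6) and } 0<q_m\le1. \tag{7}
$$

The constraints in (6) with $j=m+1$ can be written as

$$
R_k-R_{k+1}\ge c_k(q_k-q_{k+1})\qquad(1\le k\le M). \tag{8}
$$

The reduced problem $\mathbb P_2$ of [1] minimizes $J$ over menus with positive levels, subject to equality in (5) and (8).

## 4 Design of the Optimal Participation Contracts

We first prove the main theorem and then extend its argument to the remaining cases.

### 4.1 Optimal Contracts under an Insufficient Budget

Set $N_0=S_0=0$ and

$$
N_k=\sum_{m\le k}n_m,\quad S_k=c_kN_k,\quad Y_m=S_m-S_{m-1}>0,\quad Z=\sum_m\sqrt{n_mY_m}. \tag{9}
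$$

Thus $S_k$ is the cost of fully hiring the $k$ cheapest types at the common price $c_k$. The ratio $Y_m/n_m$ is the *virtual cost* of type $m$. The types are *regular* if it is nondecreasing in $m$.

**Theorem 2.** *Consider the menu*

$$
q_m^*=\frac BZ\sqrt{\frac{n_m}{Y_m}},\qquad R_m^*=\sum_{k=m}^Mc_k\,(q_k^*-q_{k+1}^*). \tag{10}
$$

*(a) It is the unique solution of $\mathbb P_2$, and $J(q^*)=Z^2/B$.*

*(b) If the types are regular and $B\le B_0:=\sqrt{c_1}\,Z$, it is also the unique solution of $\mathbb P_1$.*

**Proof.** Take any menu with positive levels that satisfies (5) and (8), as every feasible menu of either problem does. Multiply (8) by $N_k$ and sum by parts on both sides:

$$
B\ \ge\ \sum_m n_mR_m=\sum_kN_k(R_k-R_{k+1})\ \ge\ \sum_kS_k(q_k-q_{k+1})=\sum_mY_mq_m. \tag{11}
$$

By Cauchy–Schwarz,

$$
B\,J(q)\ \ge\ \Big(\sum_mY_mq_m\Big)\Big(\sum_m\frac{n_m}{q_m}\Big)\ \ge\ Z^2. \tag{12}
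$$

Equality holds throughout exactly when (5) and (8) are equalities and $q_m$ is proportional to $\sqrt{n_m/Y_m}$. These conditions describe precisely the menu (10). Indeed, equality in (8) is the reward formula, and equality in (5) then reads $\sum_mY_mq_m=B$, which fixes the factor at $B/Z$. This proves (a), and for (b) only feasibility remains.

Since $q_1^*=B/B_0$, the hypotheses of (b) say that $1\ge q_1^*\ge\dots\ge q_M^*>0$. For $1\le j\le M+1$,

$$
R_j^*-c_mq_j^*=\sum_{k=j}^M(c_k-c_m)(q_k^*-q_{k+1}^*). \tag{13}
$$

The terms with $k<m$ are nonpositive and those with $k\ge m$ are nonnegative. Hence $j=m$ maximizes the sum, which is (6). □

**Remark 1 (Agreement with [1]).** Put $\Delta_1=0$ and $\Delta_m=(e_m-e_{m-1})/\alpha$ for $m\ge2$. Expanding (9) and (10) gives

$$
Y_m=\frac{Np_me_m}{\alpha}+N\Delta_m\sum_{k<m}p_k,\qquad q_m^*=\frac{B\,p_m^{1/2}Y_m^{-1/2}}{\sum_kp_k^{1/2}Y_k^{1/2}},\qquad R_m^*=\frac{e_m}{\alpha}q_m^*+\sum_{k>m}\Delta_kq_k^*.
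$$

This is Eq. (16) of [1], except that the factor $Y_m^{-1/2}$ in $q_m^*$ is misprinted there as $Y_m^{1/2}$. Eq. (22) of [1] has the correct exponent.

**Remark 2 (The hypotheses of (b) are necessary).** The budget condition is just $q_1^*\le1$, which is the insufficient-budget setting of [1]. Regularity is not stated in [1]. However, adding the two constraints (6) between types $k$ and $k+1$ gives

$$
(c_{k+1}-c_k)(q_k-q_{k+1})\ge0\qquad(1\le k<M). \tag{14}
$$

So feasible levels are nonincreasing, and for (10) this is regularity. If either hypothesis fails, (10) is not even feasible for $\mathbb P_1$.

### 4.2 Optimal Contracts under an Arbitrary Budget

Let $H$ be the function whose graph is the lower convex hull of the points $(N_k,S_k)$, $0\le k\le M$. Let $v_m$ be its slope on $[N_{m-1},N_m]$. The first slope is $\min_{k\ge1}S_k/N_k=c_1$, so $0<v_1\le\dots\le v_M$. The endpoints and corners of the hull are among the given points, so

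$$
H(N_k)\le S_k,\quad\text{with equality if } k=M \text{ or } v_k<v_{k+1}. \tag{15}
$$

For regular types, $v_m=Y_m/n_m$.

**Theorem 3.** *The following statements hold whether or not the types are regular.*

*(a) If $B\ge S_M=Ne_M/\alpha$, giving every type the contract $(1,e_M/\alpha)$ solves $\mathbb P_1$.*

*(b) If $B\le S_M$, the unique solution of $\mathbb P_1$ is*

$$
\hat q_m=\min\Big\{1,\frac{\tau}{\sqrt{v_m}}\Big\},\qquad \hat R_m=\sum_{k=m}^Mc_k(\hat q_k-\hat q_{k+1}), \tag{16}
$$

*where $\tau>0$ satisfies $\sum_mn_mv_m\hat q_m=B$. This menu spends the whole budget.*

**Proof.** The menu in (a) is feasible and attains the trivial bound $J\ge N$.

In (b), $\tau$ exists because $\sum_mn_mv_m\hat q_m$ moves continuously from $0$ to $S_M$ as $\tau$ runs from $0$ to $\sqrt{v_M}$. By (11), (14) and (15), every feasible menu satisfies

$$
B\ \ge\ \sum_kS_k(q_k-q_{k+1})\ \ge\ \sum_kH(N_k)(q_k-q_{k+1})=\sum_mn_mv_mq_m. \tag{17}
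$$

The levels $\hat q_m$ are nonincreasing and lie in $(0,1]$, so the sign check (13) gives (6) for the menu (16). They drop only where (15) is an equality. Hence this menu spends $\sum_kS_k(\hat q_k-\hat q_{k+1})=\sum_mn_mv_m\hat q_m=B$ and is feasible.

The function $x\mapsto 1/x+v_mx/\tau^2$ strictly decreases up to $\tau/\sqrt{v_m}$ and strictly increases afterwards. Its unique minimizer on $(0,1]$ is therefore $\hat q_m$. With (17), every feasible menu obeys

$$
J(q)+\frac B{\tau^2}\ \ge\ \sum_mn_m\Big(\frac1{q_m}+\frac{v_mq_m}{\tau^2}\Big)\ \ge\ J(\hat q)+\frac B{\tau^2}.
$$

Equality forces $q=\hat q$. Then (11) begins and ends with $B$, so (8) holds with equality and $R=\hat R$. □

Part (a) is the large-budget case of Theorem 3 in [1]. For $B_0\le B\le S_M$, that theorem keeps the menu (10) computed at budget $B_0$. This menu spends only $B_0$, so by (b) it is not optimal for any $B\in(B_0,S_M]$.

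## 5 Numerical Examples

Each example justifies one correction to [1].

**Example 1 (The power of $\eta$).** Take $N=q_1=\delta=\beta=\sigma=1$, $\varepsilon=0$, $L(w)=w^2/2$ and $w_0=0$. Let $g_1(w_t)=w_t+\xi_t$, where the $\xi_t$ are independent uniform signs. Then

$$
\mathbb Ew_{t+1}^2=(1-\eta)^2\,\mathbb Ew_t^2+\eta^2 .
$$

For every admissible rate $0<\eta\le1/4$, the left side of (2) therefore tends to $\eta/(2-\eta)>2\eta^2$ as $T\to\infty$. The bound printed in [1] equals $2\eta^2$, so it fails for large $T$.

**Example 2 (Irregular types).** Take $N=M=3$, $\alpha=1$, equal probabilities, $e=(1,13,14)$ and $B=5$. Then $Y=(1,25,16)$ and $B_0=10$. Formula (10) gives

$$
q^*=\Big(\frac12,\frac1{10},\frac18\Big),\qquad R^*=\frac1{40}(73,57,70).
$$

Type 1 earns $53/40$ from its own contract and $65/40$ from the third, so IC fails. Theorem 3 uses $v=(1,41/2,41/2)$ and $\tau=5/(1+\sqrt{82})$, and gives types 2 and 3 the same contract.

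**Example 3 (An intermediate budget).** Take $N=M=2$, $\alpha=1$, equal probabilities, $e=(1,5/2)$ and $B=4$. Then $Y=(1,4)$, $B_0=3$ and $S_2=5$. The menu of [1] has levels $(1,1/2)$ and $J=3$. Theorem 3 gives levels $(1,3/4)$, rewards $(17/8,15/8)$ and $J=7/3$.

## 6 Conclusion

For finitely many types with positive linear costs, the ENTIRE contract formula is the equality case of a Cauchy–Schwarz bound obtained by summing adjacent incentive constraints. It solves the full design problem exactly when the types are regular and $B\le B_0$. Replacing the points $(N_k,S_k)$ by their lower convex hull and capping the levels at one handles the other cases. As in [1], optimality refers to the objective $J$, which comes from an upper bound on the training error and need not equal the error itself.
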